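# Finite Switching in Mean-Field Stabilization of Markov Chains: Obstructions and Polynomial Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density feedback laws for a swarm governed by a continuous-time Markov chain are often required to vanish at the target distribution, so that the agents stop switching states. Since the target is reached only asymptotically, this requirement need not stop them. We ask whether polynomial feedback can globally stabilize the mean-field model while each agent, almost surely and from every initial distribution, switches only finitely many times. Throughout, the graph is strongly connected and the target is strictly positive. We first show that the polynomial law of Biswal, Elamvazhuthi and Berman fails this test, and that on two vertices every real-analytic law fails it. We then show that on any graph with $M\ge3$ vertices there is an explicit polynomial law, of degree $O(M^5)$, that passes it. On a bidirected graph, each rate can be taken to be a sum of squares that depends only on the densities at the two ends of its edge. The obstruction comes from the parity of vanishing orders along regular curves, and the construction avoids it by steering the swarm along cusps.

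## I. INTRODUCTION

This paper concerns the allocation of a large swarm among finitely many tasks or locations. In the mean-field approach, each agent follows a continuous-time Markov chain (CTMC) on a graph. The transition rates are designed so that the Kolmogorov forward equation converges to a target distribution. Constant rates suffice for a strictly positive target [3], but they keep the agents moving forever.

Density feedback has been used to reduce this waste. Mather and Hsieh [9] treat it as a variance control problem. In discrete time, Bandyopadhyay, Chung and Hadaegh [4] make the number of transitions per step proportional to the distance from the target. The laws in [2], [5], [7] vanish at the target and use a sign test or a threshold, so they are not polynomial. Biswal, Elamvazhuthi and Berman [1] showed that on a bidirected graph, a decentralized *polynomial* law can be globally stabilizing and vanish at the target; see also [6]. This makes sum-of-squares (SOS) synthesis available.

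The constraint in [1] describes a swarm that is already at the target. A swarm that starts elsewhere never arrives there, and rates that tend to zero may still have infinite integrals. We therefore ask whether polynomial feedback can ensure that each agent makes a *last* switch. To our knowledge, this question has not been studied. Integrability of the *net* flux across each edge is known for symmetric consensus systems [8], but switches are counted by the *gross* flux. The distinction matters for polynomials. A nonzero polynomial cannot vanish on an open set, so two opposite edges that are both in use carry opposing traffic almost everywhere.

We give three results, all for strongly connected graphs and strictly positive targets.

First, we identify obstructions. Under the explicit law of [1], from every initial distribution other than the target, an agent switches infinitely often with positive probability (Proposition IV.1). Any stabilizing real-analytic law has the same defect along a regular analytic invariant curve through the target (Theorem IV.2). Hence no real-analytic law works on two vertices.

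Second, on every bidirected graph with at least three vertices, we construct a decentralized, globally stabilizing SOS law under which the expected number of switches is finite for each initial distribution (Theorem IV.5).

Third, we extend the construction to all strongly connected graphs with at least three vertices, at the price of decentralization. Thus a polynomial law with finite switching exists if and only if there are at least three vertices (Theorem IV.8).

Two ingredients are adapted from other subjects. The products in our law are modeled on Newman's rational approximation of $|x|$ [10]. Our bound on net fluxes uses an order-based Lyapunov function, in the spirit of Hendrickx and Tsitsiklis [8].

## II. NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph without loops, where $\mathcal V=\{1,\dots,M\}$ and $M\ge2$. An edge $e=(i,j)$ has source $S(e)=i$ and target $T(e)=j$. The graph is *bidirected* if the reverse of each edge is also an edge. We write $\mathcal P(\mathcal V)$ for the closed simplex of probability vectors, and $\mathbf 1_i$ for the $i$th coordinate vector.

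A target $\mathbf x^d\in\mathcal P(\mathcal V)$ with positive entries is fixed throughout. For $\mathbf x\in\mathcal P(\mathcal V)$, set
$$y_i=x_i-x_i^d,\qquad z_i=y_i/x_i^d\ge-1,\qquad r=\sum_i|y_i|.$$

Odd roots are real, and $\operatorname{sgn}0=0$. For a $C^1$ function $\varphi$, we use the identity $\frac{d}{dt}|\varphi|=\operatorname{sgn}(\varphi)\dot\varphi$, which holds almost everywhere.

Along a trajectory, $f\lesssim g$ means that $f\le Cg$ at all sufficiently large times under consideration, with $C$ independent of time. We write $f\asymp g$ if $f\lesssim g$ and $g\lesssim f$.

## III. PROBLEM STATEMENT

A *feedback law* is a family of Lipschitz functions $u_e:\mathcal P(\mathcal V)\to[0,\infty)$. The closed-loop mean-field model is
$$\dot{\mathbf x}=\mathbf F(\mathbf x):=\sum_{e\in\mathcal E}u_e(\mathbf x)\,x_{S(e)}\,(\mathbf 1_{T(e)}-\mathbf 1_{S(e)}),\qquad \mathbf x(0)=\mathbf x^0. \tag{1}$$
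The simplex is forward invariant. If $\mathbf x^d$ is an equilibrium, then by uniqueness no other solution reaches it in finite time.

We call the law *decentralized* if each $u_e$ depends only on $x_{S(e)}$ and $x_{T(e)}$. This is the information pattern of [2]. On a bidirected graph, it also meets the locality requirement of [1].

An agent in the mean-field model is a time-inhomogeneous CTMC $X(t)$ with initial distribution $\mathbf x^0$ and rates $u_e(\mathbf x(t))$. Its distribution at time $t$ is $\mathbf x(t)$. Its expected number of switches is
$$W(\mathbf x^0)=\int_0^\infty h(\mathbf x(t))\,dt,\qquad h(\mathbf x)=\sum_{e\in\mathcal E}u_e(\mathbf x)\,x_{S(e)}. \tag{2}$$

**Problem III.1.** Find a feedback law such that $\mathbf x^d$ is globally asymptotically stable on $\mathcal P(\mathcal V)$ and, for every $\mathbf x^0\in\mathcal P(\mathcal V)$, the agent $X(t)$ almost surely switches finitely many times.

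Taking $\mathbf x^0=\mathbf x^d$ shows that a solution satisfies $u_e(\mathbf x^d)=0$, which is the constraint imposed in [1]. The following observation makes the problem deterministic.

**Proposition III.2.** *Suppose that $\mathbf x(t)\to\mathbf x^d$. Then the agent almost surely switches finitely many times if and only if $W(\mathbf x^0)<\infty$.*

*Proof.* Sufficiency is immediate. If $W(\mathbf x^0)=\infty$, then $\int_0^\infty u_e\,dt=\infty$ for some edge $e$. Let $i=S(e)$. For each $t$, the probability of remaining at $i$ throughout $[t,\infty)$ is at most $\exp(-\int_t^\infty u_e)=0$. By the reverse Fatou lemma, $X(t)=i$ at infinitely many integer times with probability at least $x_i^d>0$. On that event, the agent almost surely switches infinitely often. ∎

## IV. ANALYSIS

We begin with the obstructions, since they explain the form of the law constructed afterward.

### A. Obstructions

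**Proposition IV.1.** *Let $\mathcal G$ be bidirected, and suppose that $x_i^du_{(i,j)}=x_j^du_{(j,i)}$ on $\mathcal P(\mathcal V)$ for every edge. If $\mathbf x^0\neq\mathbf x^d$ and $\mathbf x(t)\to\mathbf x^d$, then $W(\mathbf x^0)=\infty$.*

*Proof.* Denote the common value by $\kappa_{ij}$. The net flux from $i$ to $j$ is $\kappa_{ij}(z_i-z_j)$, and the sum of the two opposing fluxes is $\kappa_{ij}(2+z_i+z_j)$. Hence $|\dot r|\lesssim rh$ almost everywhere. Since $\log r\to-\infty$, the integral of $h$ diverges. ∎

The stabilizing law of [1, Sec. IV-B] has rates $u_{(i,j)}=(y_i^2+y_j^2)/x_i^d$, so the proposition applies to it. The next obstruction requires no symmetry.

**Theorem IV.2.** *Suppose that the rates are real-analytic near $\mathbf x^d$ and that $\mathbf x^d$ is asymptotically stable. Let $\gamma:(-\epsilon,\epsilon)\to\mathcal P(\mathcal V)$ be real-analytic, with $\gamma(0)=\mathbf x^d$ and $\gamma'(0)\ne0$. If $\mathbf F$ is everywhere tangent to $\gamma$, then $W(\gamma(v))=\infty$ for all small $v\neq0$.*

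*Proof.* Near $v=0$, write $\mathbf F(\gamma(v))=\varphi(v)\gamma'(v)$ with $\varphi$ analytic. Asymptotic stability forces $v\varphi(v)<0$ for small $v\ne0$. Thus $\varphi$ vanishes at $0$ to an odd order $q$.

Since $\|\mathbf F\|_1\le2h$, the analytic function $h\circ\gamma$ vanishes to order at most $q$. It is nonnegative, so its order is even, and hence at most $q-1$. Therefore $h(\gamma(v))/|\varphi(v)|\ge c/|v|$ near $0$, for some $c>0$. Substituting $dt=|dv|/|\varphi(v)|$ in (2) gives a divergent integral. ∎

**Corollary IV.3.** *No law that is real-analytic near $\mathbf x^d$ solves Problem III.1 in either of the following cases:*

1. *$M=2$.*
2. *$\mathcal G$ is bidirected and is either complete or regular bipartite, $\mathbf x^d$ is uniform, and $u_{(i,j)}=\psi(x_i,x_j)$ with the same function $\psi$ on all edges.*

*Proof.* In the first case, the simplex is itself a segment. In the second case, divide $\mathcal V$ into two classes: one vertex and the rest if $\mathcal G$ is complete, and the two sides if it is bipartite. The distributions that are constant on each class form an invariant segment through $\mathbf x^d$. In both cases, apply Theorem IV.2 and Proposition III.2. ∎

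**Remark IV.4.** Smoothness alone is no obstruction. For $M=2$, let $u_{(i,j)}=\psi(y_i)$, where $\psi$ is smooth, zero on $(-\infty,0]$, and positive elsewhere. Then $W(\mathbf x^0)=|y_1(0)|$.

### B. Stabilizability

Our main result shows that one more vertex removes the obstruction, even under decentralization.

**Theorem IV.5.** *Let $\mathcal G$ be strongly connected and bidirected with $M\ge3$, and let $\mathbf x^d$ be strictly positive. Then Problem III.1 has a decentralized solution whose rates are SOS polynomials of degree $O(M^5)$. For each $\mathbf x^0$, the expected number of switches after time $t$ is $O(t^{-\delta})$. Here $\delta>0$ depends only on $M$, while the implied constant may depend on $\mathbf x^0$.*

We first describe the idea. Along a regular curve, parity forces the gross flux to exceed the net flux by a factor of order at least $1/r$, and $\int dr/r$ diverges. Along a cusp with parameter $\tau$, where $r\asymp|\tau|^q$ and $q>1$, parity forces only a factor $1/|\tau|$. This factor is integrable in $r$.

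To produce cusps, we let neighboring vertices equalize different odd powers of their errors. We also give the edges of a spanning tree widely separated time scales, so that every trajectory eventually has a single bottleneck edge. When the fastest edge is the bottleneck, the dynamics resemble the two-vertex case. There, a slow leak to a third vertex supplies the required fractional power.

**The tree.** Choose a spanning tree of $\mathcal G$ and root it at a leaf. Label the root $1$, and label the other vertices so that each $k\ge2$ has a parent $k'<k$. Then $2'=1$, $3'=2$, and $k'\ge2$ for all $k\ge3$. We refer to the pair $\{k',k\}$ as *link $k$*.

**The constants.** Set
$$a=12M+1,\qquad n=5a^2,\qquad L=36a^2n,\qquad A_k=3(k-2)L\quad(3\le k\le M+1).$$
These satisfy
$$A_{M+1}\le aL/4\le2an(n-1). \tag{3}$$

**The potentials.** Let $a_1=a+4$. For $i\geq 2$, let $a_i=a$ if $i$ has odd depth in the tree, and $a_i=a+2$ if it has even depth. Define
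$$p_i=z_i^{a_i},\qquad P_k=p_k-p_{k'},\qquad \rho_k=(z_k^2+z_{k'}^2)^{1/2},\qquad \sigma=y_1+y_2 .$$

**The law.** Each link $k$ has exactly one endpoint with exponent $a$. Let $\zeta_k$ be the $z$-coordinate of that endpoint, and let $\eta_k$ be the $z$-coordinate of the other. Let $\Gamma_k$ be the set of squares
$$\zeta_k^{2\alpha}\eta_k^{2\beta},\qquad 0\le\alpha<a,\quad 0\le\beta<n,$$
with the additional element $\sigma^2z_2^{a-3}$ when $k=2$. Define
$$Q_k(v)=\prod_{g\in\Gamma_k}(g+v)^2,\qquad w_2=\sigma^{2L}+\rho_2^{4L},\qquad w_k=\rho_k^{A_k}\quad(k\ge3).$$
For each of the two orientations $(i,j)$ of link $k$, set
$$f_{ij}=(1+p_i)\,w_k\,Q_k(p_i-p_j),\qquad u_{(i,j)}=f_{ij}/x_i . \tag{4}$$
Edges outside the tree receive the rate zero.

Since $x_i=x_i^d(1+z_i)$ and $a_i$ is odd, $(1+p_i)/x_i$ is a univariate polynomial that is positive on $\mathbb R$. It is therefore SOS, and so is $u_{(i,j)}$. The rate depends only on $x_i$ and $x_j$, and it vanishes at $\mathbf x^d$. Its degree is $O(an^2+aL)=O(M^5)$.

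Let $J_k=f_{kk'}-f_{k'k}$ and $h_k=f_{kk'}+f_{k'k}$ be the net and gross fluxes on link $k$. With the convention $J_1=0$, we have
$$F_i=-J_i+\sum_{l:\,l'=i}J_l,\qquad h=\sum_{k=2}^Mh_k .$$

**Proposition IV.6.** *Under the law (4), $J_k$ has the same sign as $P_k$, and*
$$|J_k|\ge J_kP_k\ge w_k|P_k|^{3an}\qquad\text{if }|P_k|\le1, \tag{5}$$
$$h_k\le\Big(\frac{g}{|P_k|}+\frac{|P_k|}{g}\Big)|J_k|\qquad\text{if }g\in\Gamma_k,\ g>0,\ P_k\ne0. \tag{6}$$
*Moreover, $\mathbf x^d$ is globally asymptotically stable, and $r$ is nonincreasing along solutions.*

*Proof.* If $P_k=0$, then $J_k=0$. Otherwise $w_k>0$, and we name the endpoints $i,j$ so that $P=p_i-p_j>0$. Every $g\in\Gamma_k$ is nonnegative, so $Q_k(-P)\le Q_k(P)$. Since $1+p_j\ge0$,
$$f_{ij}-f_{ji}\ge w_kP\,Q_k(P)\ge w_kP^{2|\Gamma_k|+1}.$$
This proves the claim about signs. It also proves (5), because $2|\Gamma_k|+2\le2an+4\le3an$.

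Comparing the two products factor by factor gives $f_{ji}\le f_{ij}(g-P)^2/(g+P)^2$. Hence $|J_k|\ge4gPf_{ij}/(g+P)^2$. Together with $h_k\le2f_{ij}$, this gives (6).

For stability, consider the positive definite function
$$V=\sum_i x_i^d\,\frac{z_i^{a_i+1}}{a_i+1},\qquad \dot V=\mathbf p^T\mathbf F=-\sum_kJ_kP_k. \tag{7}$$
If $\mathbf x\ne\mathbf x^d$, then the $p_i$ take both signs, so some $P_k$ is nonzero and $\dot V<0$. Finally, $\dot r=-\sum_kJ_k(\operatorname{sgn}p_k-\operatorname{sgn}p_{k'})\le0$ almost everywhere. ∎

### C. Finite Switching

We now estimate the gross flux. The statement allows a small perturbation, which will be needed for directed graphs.

**Proposition IV.7.** *Let $\mathbf F$ be the vector field of the law (4). Let $\mathbf x:[0,\infty)\to\mathcal P(\mathcal V)\setminus\{\mathbf x^d\}$ be a $C^1$ curve along which $r$ is nonincreasing and tends to zero. Suppose that*
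$$\dot{\mathbf x}=\mathbf F(\mathbf x)+\boldsymbol\xi(t),\qquad\|\boldsymbol\xi\|\lesssim r^{A_{M+1}},\qquad\mathbf p^T\boldsymbol\xi\le0.$$
*Then*
$$\int_0^\infty r^{A_{M+1}-2}\,dt<\infty\qquad\text{and}\qquad\int_t^\infty\sum_{l=2}^Mh_l\ \lesssim\ r(t)^{1/a}. \tag{8}$$

*Proof.* **Step 1: Dissipation.** For every link, $|J_l|\le h_l\lesssim w_l$. For $l\ge3$, we also have $w_l\lesssim r^{A_l}$. In the other direction, $4a_1\cdot3an\le16a^2n\le L/2-2$, so (5) gives
$$|P_l|\gtrsim r^{4a_1}\quad\Longrightarrow\quad|J_l|\ge J_lP_l\gtrsim w_l\,r^{L/2-2}. \tag{9}$$

Let $D_k=\max_{i,j<k}|p_i-p_j|$. We claim that for $4\le k\le M+1$,
$$\sum_{i<k}|y_i|\gtrsim r\ \text{ and }\ D_k\gtrsim r^{4a_1}\quad\Longrightarrow\quad\sum_{l<k}J_lP_l\gtrsim r^{A_k-2}, \tag{10}$$
and that the same holds for $k=3$ provided that $|\sigma|\gtrsim r^{5/4}$.

For $k=3$, we have $D_3=|P_2|$ and $w_2\gtrsim r^{5L/2}$, so (9) gives the claim.

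For $k\ge4$, choose $i<k$ with $|z_i|\gtrsim r$, so that $|p_i|\gtrsim r^{a_1}$. Some $j<k$ satisfies $|p_i-p_j|\ge cr^{4a_1}$, with $c>0$ fixed. The tree path from $i$ to $j$ uses only links with index less than $k$. Let $l$ be the first link on this path with $|P_l|\ge cr^{4a_1}/M$. One endpoint of $l$ has potential $p_i+O(r^{4a_1})$, and therefore $\rho_l\gtrsim r^{a_1/a}=r^{1+4/a}$.

Every link $l<k$ satisfies $w_l\ge\rho_l^{A_k-2L}$ near the target. By (3), $(1+4/a)(A_k-2L)\le A_k-L$. Thus $w_l\gtrsim r^{A_k-L}$, and (9) proves (10).

The hypotheses of (10) always hold for $k=M+1$, since the $p_i$ take both signs and so $D_{M+1}\ge\max_i|p_i|\gtrsim r^{a_1}$. Hence $-\dot V\gtrsim r^{A_{M+1}-2}$. This proves the first assertion in (8).

**Step 2: The slow links.** For the rest of the proof, let $k\in\{3,\dots,M\}$ be the smallest index such that $\int_0^\infty r^{A_{k+1}-2}dt<\infty$. Since $r$ is nonincreasing,
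$$\int_t^\infty r^{A_{k+1}}\lesssim r(t)^2. \tag{11}$$
It follows that $\int_t^\infty h_l\lesssim r(t)^2$ for every $l>k$. It remains to treat the links $l\le k$.

A vertex $i>k$ meets only links with index greater than $k$. Since $y_i\to0$, (11) gives $|y_i|\lesssim r^2$. Writing $m=\sum_{i<k}y_i$ and using conservation of mass, we obtain
$$y_k=-m+O(r^2),\qquad\sum_{i<k}|y_i|\asymp r,\qquad|\dot m|\lesssim r^{A_k}. \tag{12}$$

**Step 3: A dichotomy when $k=3$.** Suppose that $k=3$, so that $m=\sigma$, and put $s=|y_1|$. Consider large times at which $|\sigma|\le s^{5/4}$. At such times, $y_1$ and $y_2$ have opposite signs, and $|y_2|\asymp s\asymp r$. Because $a_2$ is smaller than both $a_1$ and $a_3$, we have $|P_2|\asymp|P_3|\asymp s^a$. By (9),
$$w_2\,s^{L/2-2}\lesssim|J_2|\lesssim w_2\asymp\sigma^{2L}+s^{4L},\qquad s^{7L/2-2}\lesssim|J_3|\lesssim s^{3L}. \tag{13}$$
All other fluxes, and $\boldsymbol\xi$, are $O(s^{6L})$. They are therefore negligible compared with both $J_2$ and $J_3$. Since $J_2$ has the sign of $-y_1$,
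$$-\dot s\asymp|J_2|,\qquad|\dot\sigma|\asymp|J_3|. \tag{14}$$

In particular, at a large time when $|\sigma|=s^{5/4}$,
$$\frac d{dt}\big(|\sigma|-s^{5/4}\big)\ge-Cs^{3L}+c\,s^{3L-7/4}>0,$$
for some constants $c,C>0$. So $|\sigma|-s^{5/4}$ is eventually negative or eventually positive. If it is eventually positive, then $r\lesssim s+|\sigma|\lesssim|\sigma|^{4/5}$.

For general $k$, this leaves two cases:

- **Case A:** $k=3$, and $|\sigma|<|y_1|^{5/4}$ at all large times.
- **Case B:** either $k\ge4$, or $k=3$ and $|\sigma|\gtrsim r^{5/4}$.

**Step 4: Case A.** By (14), $s$ is eventually decreasing and $\dot\sigma$ is eventually nonzero. Since $\sigma\to0$, the function $|\sigma|$ is eventually decreasing as well. From (13) and (14),
$$s^{7L/2-2}|\dot s|\lesssim(\sigma^{2L}+s^{4L})\,|\dot\sigma|.$$
Integrating over $[t,\infty)$ gives
$$s^{7L/2-1}\lesssim|\sigma|^{2L+1}+s^{4L}|\sigma|.$$
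The last term is of smaller order than the left-hand side. Since $7L/2-1\le\frac74(2L+1)$, we conclude that
$$s^{7/4}\lesssim|\sigma|\le s^{5/4}.$$

On link 2, apply (6) with $g=\sigma^2z_2^{a-3}$. Here $g/|P_2|\asymp\sigma^2/s^3$, so $h_2\lesssim s^{-1/2}|\dot s|$.

On link 3, apply (6) with $g=z_2^{a-1}$. This gives $h_3\lesssim s^{-1}|\dot\sigma|\le|\sigma|^{-4/5}|\dot\sigma|$. Hence
$$\int_t^\infty(h_2+h_3)\lesssim s^{1/2}+|\sigma|^{1/5}\lesssim r^{1/4},$$
which proves (8) in Case A. The remaining steps concern Case B.

**Step 5: The vertices $i<k$ equalize their potentials.** In Case B,
$$\int_0^\infty r^{A_k-2}\,dt=\infty. \tag{15}$$
For $k\ge4$, this follows from the minimality of $k$. For $k=3$, finiteness of the integral and (12) would give $|\sigma|\lesssim r^2$, which Case B excludes.

Define the continuous increasing function $\bar p(m)$ by $\sum_{i<k}x_i^d\,\bar p^{1/a_i}=m$, and let $\bar z_i=\bar p^{1/a_i}$. Then $\bar p$ lies between $\min_{i<k}p_i$ and $\max_{i<k}p_i$. Set
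$$E=\sum_{i<k}x_i^d\int_{\bar z_i}^{z_i}(v^{a_i}-\bar p)\,dv=\sum_{i<k}x_i^d\frac{z_i^{a_i+1}}{a_i+1}-\int_0^m\bar p(v)\,dv .$$
Each map $v\mapsto v^{a_i}$ is increasing and Lipschitz on $[-1,1]$, so the first expression gives
$$D_k^2\lesssim E\lesssim D_k.$$
The second expression shows that $E$ is $C^1$, with
$$\dot E=\sum_{i<k}(p_i-\bar p)\dot y_i=-\sum_{l<k}J_lP_l+O(r^{A_k}).$$

Let $\Psi=E-m^{4a_1}$. We claim that $D_k\gtrsim r^{4a_1}$ whenever $\Psi\ge0$. If the $y_i$ with $i<k$ take both signs, then $D_k\ge\max_{i<k}|p_i|\gtrsim r^{a_1}$. If they do not, then $|m|\asymp r$ by (12), and $D_k\gtrsim E\ge m^{4a_1}$.

By (10) and (12), it follows that $-\dot\Psi\gtrsim r^{A_k-2}$ at all large times when $\Psi\ge0$. In view of (15), $\Psi$ becomes negative, and it cannot afterward return to zero. Thus $D_k\lesssim r^{2a_1}$.

Now $\max_{i<k}|p_i|\gtrsim r^{a_1}$, while $|p_1|\lesssim r^{a_1}$. Consequently, for all $i<k$,
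$$|p_1|\asymp r^{a_1},\qquad p_i=p_1\big(1+O(r^{a_1})\big),\qquad|z_i|\asymp r^{a_1/a_i}. \tag{16}$$
In particular, these $y_i$ have a common sign, so $|y_k|\asymp r$ by (12).

**Step 6: The bottleneck link.** From now on, let $s=|y_k|\asymp r$. Since $a_k<a_1$, (16) shows that $P_k$ has the sign of $y_k$ and that $|P_k|\asymp r^{a_k}$. Also $w_k\asymp r^{A_k}$, so (9) gives $|J_k|\gtrsim r^{A_k+L/2}$. The fluxes $J_l$ with $l>k$, and $\boldsymbol\xi$, are $O(r^{A_k+3L})=o(|J_k|)$. Therefore
$$-\dot s\asymp|J_k|. \tag{17}$$

Apply (6) with $g=z_{k'}^2z_k^{a_k-3}\in\Gamma_k$. By (16), $g/|P_k|\asymp r^{2a_1/a_{k'}-3}$. Since $k'\ne1$, this exponent equals either $-1+8/a$ or $-1+4/(a+2)$. Both values lie in $[-1+1/a,0]$. Hence $h_k\lesssim s^{-1+1/a}|\dot s|$, and
$$\int_t^\infty h_k\lesssim r(t)^{1/a}.$$

**Step 7: Net flux on the fast links.** We next prove that
$$\int_t^\infty r^{-1/4}\sum_{l<k}|J_l|\ \lesssim\ r(t)^{1/4}. \tag{18}$$
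For $\lambda\ne0$, define
$$c_i(\lambda)=\frac{x_i^d}{a_i}|\lambda|^{1/a_i-1},\qquad\omega(\lambda)=|\lambda|^{1-7/(4a_1)},\qquad b_i=c_i\,\omega .$$
For $i<k$, we have $\dot y_i=c_i(p_i)\dot p_i$. By (16), $b_i(p_1)\asymp r^{a_1/a_i-7/4}$, and $1\le a_1/a_i\le3/2$. Thus, for $i,j<k$,
$$r^{-1/4}\lesssim b_i(p_1)\lesssim r^{-3/4},\qquad b_i(p_j)=b_i(p_1)+O(1). \tag{19}$$

Consider
$$\Phi=\sum_{i<j<k}\left|\int_{p_j}^{p_i}c_i(\lambda)c_j(\lambda)\omega(\lambda)\,d\lambda\right| .$$
At large times, the intervals of integration avoid zero, so $\Phi$ is locally Lipschitz in $t$. Also, $\Phi\lesssim r^{2a_1}r^{1-a_1}r^{-3/4}\le r$. Almost everywhere,
$$\dot\Phi=\sum_{i<k}\phi_i\,\dot y_i,\qquad\phi_i=\sum_{q<k}\operatorname{sgn}(p_i-p_q)\,b_q(p_i).$$

Suppose that $p_i>p_j$. By (19),
$$\phi_i-\phi_j=\sum_{q<k}\big[\operatorname{sgn}(p_i-p_q)-\operatorname{sgn}(p_j-p_q)\big]b_q(p_1)+O(1)\gtrsim r^{-1/4},$$
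because every bracket is nonnegative and the bracket for $q=i$ equals one.

Net flux runs from higher to lower potential. Each link $l<k$ therefore contributes at most $-cr^{-1/4}|J_l|$ to $\dot\Phi$, for a fixed $c>0$. By Step 6, the other links and $\boldsymbol\xi$ contribute $O(r^{-3/4}|J_k|)$. Using (17), we get
$$\dot\Phi\le-c\,r^{-1/4}\sum_{l<k}|J_l|+Cs^{-3/4}|\dot s| .$$
Since $\Phi\geq 0$ and $s$ is decreasing, integration gives (18).

**Step 8: Gross flux on the fast links.** Fix a link $l<k$. Let $\hat a\in\{a+2,a+4\}$ be the exponent at its $\eta_l$-endpoint, and put $\tau=|p_1|^{1/(a\hat a)}$. By (16),
$$|\zeta_l|\asymp\tau^{\hat a},\qquad|\eta_l|\asymp\tau^a,\qquad|P_l|\lesssim\tau^{2a\hat a},\qquad\tau\gtrsim r^{1/4}.$$

Let $q$ be any integer with $(a-1)\hat a\le q\le a(n-1)$. Since $a$ and $\hat a$ are coprime, there is an $\alpha\in\{0,\dots,a-1\}$ with $\alpha\hat a\equiv q\pmod a$. Then $\beta=(q-\alpha\hat a)/a$ lies in $\{0,\dots,n-1\}$. Thus $\Gamma_l$ contains an element $g\asymp\tau^{2q}$.

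At large times, $|P_l|\le\tau^{2(a-1)\hat a}$, and there are two possibilities.

If $|P_l|\ge\tau^{2a(n-1)}$, then some $q$ in the above range satisfies $\tau\le|P_l|/\tau^{2q}\le\tau^{-1}$. By (6), $h_l\lesssim\tau^{-1}|J_l|\lesssim r^{-1/4}|J_l|$.

If $|P_l|<\tau^{2a(n-1)}$, then $|P_l|\lesssim\eta_l^{2(n-1)}\lesssim r^{2(n-1)}$. It follows that $|\zeta_l^{2\alpha}\eta_l^{2\beta}\pm P_l|\lesssim r^{2\beta}$ for all admissible $\alpha,\beta$. Multiplying the squares of these factors and using (3), we obtain $h_l\lesssim r^{2an(n-1)}\le r^{A_{M+1}}$.

In both cases,
$$h_l\lesssim r^{-1/4}|J_l|+r^{A_{M+1}}.$$
By (18) and (11), $\int_t^\infty h_l\lesssim r(t)^{1/4}$. Together with Steps 2 and 6, this proves (8) in Case B. ∎

*Proof of Theorem IV.5.* The law (4) has the required form, and it is globally stabilizing by Proposition IV.6. If $\mathbf x^0=\mathbf x^d$, there are no switches. Otherwise, Proposition IV.7 applies with $\boldsymbol\xi=\mathbf 0$ and gives $W(\mathbf x^0)<\infty$. Since $r$ is nonincreasing, the first assertion in (8) implies $r(t)\lesssim t^{-1/A_{M+1}}$. The second then gives the tail bound with $\delta=1/(aA_{M+1})$. ∎

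### D. Directed Graphs

If the rates may depend on the whole distribution, reverse edges are unnecessary.

**Theorem IV.8.** *Let $\mathcal G$ be strongly connected with $M\geq2$, and let $\mathbf x^d$ be strictly positive. The following are equivalent:*

1. *Problem III.1 has a polynomial solution, not necessarily decentralized.*
2. *Problem III.1 has a solution that is real-analytic near $\mathbf x^d$.*
3. *$M\ge3$.*

*When these hold, there is a polynomial solution of degree $O(M^5)$.*

*Proof.* The first statement implies the second, and the second implies the third by Corollary IV.3.

Suppose that $M\ge3$. Define $f_{ij}$ and $\mathbf F$ by (4) on any tree with vertex set $\mathcal V$, whether or not it lies in $\mathcal G$. For each ordered pair $(i,j)$ of tree neighbors, choose a simple directed path $\gamma_{ij}$ from $i$ to $j$ in $\mathcal G$.

Every edge of $\mathcal G$ lies on a directed cycle. Summing such cycles gives weights $\kappa_e>0$ for which the total incoming and outgoing weights agree at each vertex. With $\Pi=\prod_ix_i$, define $u_e$ by
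$$u_e\,x_{S(e)}=\Pi\sum_{(i,j):\,e\in\gamma_{ij}}f_{ij}+\kappa_e\,\|\mathbf y\|_2^{A_{M+1}}\,(1+p_{S(e)}). \tag{20}$$
Both terms are divisible by $x_{S(e)}$, and $A_{M+1}$ is even. So $u_e$ is a polynomial of degree $O(M^5)$ that is nonnegative on the simplex. The closed-loop system is
$$\dot{\mathbf x}=\Pi\,\mathbf F+\|\mathbf y\|_2^{A_{M+1}}\mathbf H,\qquad\mathbf H=\sum_e\kappa_e\,p_{S(e)}(\mathbf 1_{T(e)}-\mathbf 1_{S(e)}).$$

The balance of the weights gives
$$\mathbf p^T\mathbf H=-\tfrac12\sum_e\kappa_e(p_{S(e)}-p_{T(e)})^2,$$
which is negative away from $\mathbf x^d$. Hence $V$ in (7) is a strict Lyapunov function on the closed simplex. In addition,
$$\sum_i\operatorname{sgn}(p_i)H_i=\sum_e\kappa_e\big(p_{S(e)}\operatorname{sgn}p_{T(e)}-|p_{S(e)}|\big)\le0,$$
so $r$ is nonincreasing.

Along any nonconstant solution, $\Pi$ tends to a positive limit. After discarding a finite time interval, introduce the time variable $\tilde t$ with $d\tilde t=\Pi\,dt$. Proposition IV.7 then applies with $\boldsymbol\xi=\|\mathbf y\|_2^{A_{M+1}}\mathbf H/\Pi$. The total flux in (20) is $O(\sum_lh_l+r^{A_{M+1}})$, which is integrable by (8). ∎

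**Remark IV.9.** The power-law tail in Theorem IV.5 cannot be replaced by an exponential one. A nonnegative $C^2$ rate that vanishes at the interior point $\mathbf x^d$ is $O(r^2)$. Hence $r(t)\gtrsim1/t$ whenever $\mathbf x^0\ne\mathbf x^d$. The probability of a switch after time $t$ is at least $r(t)/2$, the total variation distance from $\mathbf x(t)$ to its limit. So for every $C^2$ solution of Problem III.1 and every $\mathbf x^0\ne\mathbf x^d$, the time of the last switch has infinite mean.

## V. CONCLUSION

Requiring the transition rates to vanish at the target does not ensure that the agents stop switching. For a strictly positive target on a strongly connected graph, we have shown that a globally stabilizing polynomial law can stop them, from every initial distribution, exactly when the graph has at least three vertices. On bidirected graphs, decentralized SOS rates suffice. Theorem IV.2 also constrains any search for such laws: the closed loop can have no regular analytic invariant curve through the target.

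Our result is an existence theorem, and its degrees are far too large for implementation. We have proved that $W(\mathbf x^0)$ is finite for each $\mathbf x^0$, but not that it is bounded over the simplex, and we make no claim about finite populations. It remains open whether a uniform bound is possible, what the smallest possible degree is, and whether decentralized polynomial solutions exist on all strongly connected graphs with at least three vertices.
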